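\documentclass[aps,pre,notitlepage,amsmath]{revtex4-1}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\LL}{\mathcal L}
\newcommand{\KK}{\mathcal K}
\newcommand{\OO}{\mathcal O}
\newcommand{\EE}{\mathcal E}
\newcommand{\CC}{\mathbf C}
\newcommand{\E}{\mathbb E}
\newcommand{\IPR}{\mathrm{IPR}}

\begin{document}
\title{Retarded emergence of `place cells' in a restricted Boltzmann machine with one hidden unit:\\ an $N^{5/2}$ threshold in the likelihood landscape of Ising-chain data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Networks trained on translation-invariant data can break the symmetry and form localized receptive fields, provided they see enough examples. We determine, up to logarithmic factors, how many examples make this outcome unavoidable. The setting is a Restricted Boltzmann Machine with one binary hidden unit and no biases, fitted to a fixed set of $S$ configurations of the Ising ring of $N$ spins, at any fixed temperature. Localization means an inverse participation ratio bounded below independently of $N$. We prove that, with high probability and up to powers of $\log N$, the most likely weights are localized as soon as $S\gg N$. Throughout the range $N\ll S\ll N^{5/2}$, however, the likelihood also has a fully extended local maximum, which traps gradient ascent forever from an open set of initial conditions. For $S\gg N^{5/2}$ every local maximum is localized, and gradient ascent localizes from almost every initial condition. The extended maximum is constructed by a cavity argument, which shows that sampling noise rewards spreading any incipient peak over many slow modes.
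\end{abstract}
\maketitle

\section{Introduction}

The statistics of many sensory signals look the same at all positions. Yet the neurons that process them, in the brain as in artificial networks, often respond to one small region only. When nothing in the architecture favors locality, such receptive fields must come from a spontaneous breaking of translation symmetry during learning. One would like to know how much data this requires.

Harsh, Tubiana, Cocco and Monasson \cite{harsh} studied the question for Restricted Boltzmann Machines (RBM) trained on the one-dimensional Ising model. They observed that hidden units turn into `place cells', and explained their shape at high temperature with infinite data. They also found that place cells do not form if the number $S$ of examples is too small. They interpreted this as retarded learning \cite{watkin}, and a random-matrix argument led them to a threshold proportional to the input size $N$. Ingrosso and Goldt \cite{ingrosso} later observed localization in supervised networks, along with a sample-size transition in the fourth-order statistics that drive it, and left the understanding of this transition open. Lufkin, Saxe and Grant \cite{lufkin} derived an effective dynamics of localization for a single neuron.

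Rigorous results on sample sizes mostly concern the recovery of a planted signal. This is the case for RBM on spiked data \cite{xu}, for independent component analysis \cite{ricci}, and for phase information in invariant inputs \cite{fourier}. Online gradient descent is also known to keep weights extended over bounded training times when the inputs are independent \cite{young}. The problem of \cite{harsh} is of another kind. No direction is planted, the covariance matrix has no isolated eigenvalue, and the same examples are reused for an unlimited time. The possible outcomes of training are then the local maxima of a random function. Uniform convergence \cite{mei} can exclude unwanted maxima but cannot produce them, and counting methods \cite{benarous} rely on Gaussian disorder and rotational invariance, both absent here.

The present work finds the threshold of this landscape for the RBM of \cite{harsh} with one binary hidden unit, at every fixed temperature. Up to logarithms, $N$ examples suffice for the global maximum to be localized. Extended local maxima nevertheless survive up to $S\approx N^{5/2}$, and they disappear beyond. The harder part is to prove that they survive. We use a cavity argument, in the spirit of \cite{mpv}, which does not require solving the underlying spin glass.

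Section II defines the machine and the data. The three theorems are stated in Section III and proved in Section IV, with four technical lemmas proved in the appendices. Section V lists what remains open.

\section{Restricted Boltzmann Machine and invariant data}

\subsection{Data distribution: Ising model}

The examples $v^1,\dots,v^S\in\{\pm1\}^N$ are drawn independently from
\begin{equation}
p_{data}(v)\propto \exp\Big(\beta\sum_{i=1}^N v_iv_{i+1}\Big),\qquad v_{N+1}\equiv v_1,
\end{equation}
where $\beta\in(0,\infty)$ is fixed. Averages over $p_{data}$ and over the examples are written $\av{\cdot}$ and $\av{\cdot}_S$. With $\rho=\tanh\beta$, the covariance matrix is $\CC_{ij}=(\rho^{|i-j|}+\rho^{N-|i-j|})/(1+\rho^N)$. Its top eigenvalue $\chi$ belongs to the uniform vector and tends to $e^{2\beta}>1$.

\subsection{Log-likelihood and training}

The machine has one hidden unit $h=\pm1$, energy $-h\,w\cdot v$, and no biases. Up to a constant, its log-likelihood is
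\begin{equation}
\LL_S(w)=\av{\log\cosh(w\cdot v)}_S-\sum_i\log\cosh w_i .
\end{equation}
Replacing $\av{\cdot}_S$ with $\av{\cdot}$ gives the test log-likelihood $\LL(w)$. Training is the gradient flow $dw/dt=\nabla\LL_S(w)$. We call $w$ {\em stable} if the gradient of $\LL_S$ vanishes at $w$ and the Hessian has no positive eigenvalue. Every local maximum is stable.

As in \cite{ingrosso}, localization is measured by the inverse participation ratio
\begin{equation}
\IPR(w)=\|w\|_4^4/\|w\|^4\in[1/N,1],
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. If $\IPR(w)\ge c$, a single site carries at least a fraction $c$ of $\|w\|^2$. We write $(Dw)_i=w_{i+1}-w_i$.

The constants $c,C>0$, and those implied by $O(\cdot)$, depend only on $\beta$ and may change from line to line. The notation $X\lesssim Y$ means $X\le(\log N)^C\,Y$. `With high probability' means with probability tending to one as $N\to\infty$, uniformly over the stated range of $S$.

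\section{Learning from a finite data set}

Let $Z$ be a standard Gaussian variable, and set
\begin{equation}
G(x,V)=\E\log\cosh(x+\sqrt V Z),\qquad \LL_0=\max_{r\ge0}\big[G(0,\chi r^2)-r^2/2\big].
\end{equation}
Since $\chi>1$, we have $\LL_0\ge c$, and the maximum is reached at some $r_0\in[c,C]$. For large $N$, $\LL_0$ is the best test log-likelihood that uniform weights can reach. The following theorems hold for suitable constants $c,A_0,A$ depending only on $\beta$, with $A\ge6A_0$.

\subsection{Emergence of place cells}

\begin{theorem}[Global maximum]\label{t1}
Let $S\ge N\log^AN$. With high probability, $\sup\LL_S\ge\LL_0+2c$, and every $w$ with $\LL_S(w)\ge\LL_0+c$ has $\IPR(w)\ge c$.
\end{theorem}

\begin{theorem}[No extended maximum above $N^{5/2}$]\label{t2}
Let $S\ge N\log^AN$. With high probability, every stable $w$ is nonzero and satisfies
\begin{equation}\label{gap}
\IPR(w)\ge c\qquad\text{or}\qquad \IPR(w)\le (N/S)^{2/3}\log^{A_0}N .
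\end{equation}
If $S\ge N^{5/2}\log^AN$, only the first alternative is possible, and the gradient flow obeys $\liminf_{t\to\infty}\IPR(w(t))\ge c$ for Lebesgue-almost every initial condition.
\end{theorem}

\subsection{Case of fewer data: extended traps}

\begin{theorem}[Extended maxima below $N^{5/2}$]\label{t3}
Let $N\log^AN\le S\le N^{5/2}/\log^AN$. With high probability, $\LL_S$ has a local maximum $w^*$ such that
\begin{equation}\label{trap}
\IPR(w^*)\le\frac{\log^{A_0}N}{N},\qquad \|Dw^*\|\le (N/S)^{1/3}\log^{A_0}N .
\end{equation}
Both $\LL_S(w^*)$ and $\LL(w^*)$ lie within $(N/S)^{2/3}\log^{A_0}N$ of $\LL_0$. For a nonempty open set of initial conditions, the gradient flow obeys the first bound in (\ref{trap}) at all times.
\end{theorem}

These traps differ from the overfitting regime described in \cite{harsh}. Their weights are smooth, and their training and test likelihoods agree. By Theorem~\ref{t1}, they still fall short of the optimum by an amount of order one.

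The exponent has a simple heuristic explanation. Weights varying on the length scale $1/k$ have about $Nk$ free parameters. They gain $\sqrt{Nk/S}$ in likelihood by fitting the sampling noise, and lose $k^2$ because they are not uniform. The two terms balance at
\begin{equation}\label{defk}
k=(N/S)^{1/3}.
\end{equation}
The drive towards localization comes from a term $\sum_iw_i^4$, which is of order $1/N$ for extended weights. It prevails when $k^2\ll1/N$, that is, when $S\gg N^{5/2}$.

\section{Theoretical analysis}

From now on $k$ is given by (\ref{defk}), except that we set $k=1/N$ if $S>N^4$. We use the standard inequalities for Gaussian processes (concentration, Sudakov, Sudakov--Fernique, Chevet) as stated in \cite{vershynin}.

\subsection{Small weight expansion and the global maximum}

A {\em test function} is an even function $F$ whose second derivative lies in a fixed bounded subset of the Schwartz space. An example is
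\begin{equation}\label{fourier}
\log\cosh x=\int_0^\infty(1-\cos qx)\,d\mu(q),\qquad d\mu(q)=\frac{dq}{q\sinh(\pi q/2)} .
\end{equation}
Define $\EE(z)=\chi\|z\|^2-z\cdot\CC z=\frac12\sum_{ij}\CC_{ij}(z_i-z_j)^2$. The next two lemmas are proved in Appendix~\ref{appA}.

\begin{lemma}\label{l1}
(a) For real $z$, we have $\av{e^{z\cdot v}}\le e^{\chi\|z\|^2/2}$, $\ c\|Dz\|^2\le\EE(z)\le C\|Dz\|^2$, and $\|(\chi-\CC)z\|\le C\|D^2z\|$.

(b) There is $\delta>0$ such that, for complex $z$ with $\|z\|_\infty\le\delta$, the function $\log\av{e^{z\cdot v}}$ is analytic and equals
\[
\tfrac12z\cdot\CC z+\tfrac1{24}\kappa(z,z,z,z)+O(\|z\|_6^6).
\]
The fourth cumulants $\kappa_{ijlm}$ are nonpositive and decay exponentially in the diameter of $\{i,j,l,m\}$.

(c) For real $z$ and any test function $F$, $\ \av{F(z\cdot v)}=\E F(\sqrt{z\cdot\CC z}\,Z)+O(\|z\|_4^4)$.
\end{lemma}

\begin{lemma}\label{l2}
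Let $S\ge N$. Fix a constant $R$, and a family of test functions $F$ depending smoothly on a bounded number of parameters in a compact set. With high probability the following holds. First, $\av{(u\cdot v)^2}_S\le C\|u\|^2$ for all $u$. Second, whenever $d\ge k$, $\ \|u\|,\|z\|\le R$ and $\|Du\|,\|Dz\|\le d$,
\begin{equation}
\big|\av f_S-\av f\big|\lesssim k^{3/2}d^{1/2}
\end{equation}
for $f=F(z\cdot v)$, $\ f=(u\cdot v)\tanh(z\cdot v)$ and $f=(u\cdot v)^2\tanh'(z\cdot v)$.
\end{lemma}

We work on the event of Lemma~\ref{l2}. As $\partial_VG=\frac12\partial_x^2G$ is bounded below on bounded sets, Lemma~\ref{l1} gives, for bounded $\|w\|$,
\begin{equation}\label{plateau}
\LL(w)=G\big(0,\chi\|w\|^2-\EE(w)\big)-\tfrac12\|w\|^2+O(\|w\|_4^4)\le\LL_0-c\|Dw\|^2+C\|w\|_4^4 .
\end{equation}
Large norms are easily excluded. If $\IPR(w)\le\epsilon^4$ then $\|w\|_\infty\le\epsilon\|w\|$. Hence, for $\epsilon$ small and $R$ large enough,
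\begin{equation}\label{coercive}
\LL_S(w)\le C\|w\|-\frac{\|w\|^2}{2(1+\epsilon\|w\|)}\le-\|w\|\qquad\text{if }\ \IPR(w)\le\epsilon^4,\ \|w\|\ge R .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $w\ge0$ be a smooth bump of norm $r_0$ and width $h$. Then $\|w\|_4^4$ is of order $1/h$, while $\|w\|_6^6$ and $\EE(w)$ are $O(h^{-2})$. By Lemma~\ref{l1}(b),
\[
\av{\cos(q\,w\cdot v)}=e^{-q^2w\cdot\CC w/2}\big[1+\tfrac{q^4}{24}\kappa(w,w,w,w)\big]+O\big((q^6+q^8)h^{-2}\big),
\]
the estimate being trivial when $q\|w\|_4>\delta$. Since $\kappa\le0$, (\ref{fourier}) yields $\LL(w)\ge\LL_0+\|w\|_4^4/12-Ch^{-2}$. For a large fixed $h$ this is at least $\LL_0+3c$, and $\LL_S(w)=\LL(w)+o(1)$ by Lemma~\ref{l2}. On the other hand, (\ref{plateau}), (\ref{coercive}) and Lemma~\ref{l2} give $\LL_S\le\LL_0+C\epsilon^4+o(1)$ wherever $\IPR\le\epsilon^4$. Take $\epsilon$ small.
\end{proof}

The competition between $1/h$ and $1/h^2$ used here is the classical one of self-trapping in one dimension \cite{emin}.

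\subsection{Many data: instability of extended weights}

We prove Theorem~\ref{t2}. If $\|w\|$ is small, the second derivative of $\LL_S$ along the uniform unit vector is at least $\chi-1-C\|w\|^2-o(1)>0$. Stable points therefore have $\|w\|\ge c$.

Suppose that $w$ is stable and $k^2\log^{A_0}N<\IPR(w)\le\epsilon^4$. In this subsection, $o(1)$ stands for a quantity that is small when $\epsilon$ is small and $N$ is large. Stationarity reads $\tanh w_i=\av{v_i\tanh(w\cdot v)}_S$, so that $\|\tanh w\|\le C$. Since $\|\tanh w\|\ge c\|w\|/(1+\epsilon\|w\|)$, we get $\|w\|\le C$. Thus $P=\|w\|_4^4$ is comparable to $\IPR(w)$, and $c/N\le P=o(1)$. For $A_0$ large, the error in Lemma~\ref{l2} is $o(d^2)$ for every $d\ge\sqrt P$.

\subsubsection{Gradient and Hessian}

Set $\gamma=\av{\tanh'(w\cdot v)}\ge c$ and $\gamma'=\av{\tanh'''(w\cdot v)}$. If $\|u\|\le C$ and $\|u\|_4^4\le CP$, then
\begin{align}
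u\cdot\nabla\LL&=\gamma\,u\cdot\CC w-u\cdot w+\tfrac{\gamma'}6\kappa(u,w,w,w)+\tfrac13\sum_iu_iw_i^3+O(P^{3/2}),\label{grad}\\
u\cdot\nabla^2\LL\,u&=\gamma\,u\cdot\CC u-\|u\|^2+\tfrac{\gamma'}2\kappa(u,u,w,w)+\sum_iu_i^2w_i^2+O(P^{3/2})\qquad\text{if }u\cdot\CC w=0.\label{hess}
\end{align}
To see this, apply Lemma~\ref{l1}(b) to $z=\mathrm iq(w+su)$, with complex $|s|\le1$ and $q\le cP^{-1/4}$. The remainder is $O(q^6P^{3/2})$. By Cauchy's estimates, so are its first two derivatives at $s=0$. Now integrate against $\mu$, using
\[
\gamma=\int q^2\phi(q)\,d\mu,\qquad\gamma'=-\int q^4\phi(q)\,d\mu,\qquad\phi(q)=\av{\cos(q\,w\cdot v)} .
\]
Larger values of $q$ contribute $O(\exp(-cP^{-1/4}))$. Since $\phi$ has no zero for $q\le cP^{-1/4}$, it is positive there, and $\gamma'\le o(1)$.

\subsubsection{Stable weights are smooth}

Let $d=\|Dw\|+\sqrt P$. Choose a unit vector $u$ with $u\cdot\CC w=0$ in the span of the uniform vector and $(\cos(2\pi i/N))_i$. Stability and (\ref{hess}) give $\gamma\chi-1\le CP+o(d^2)$. Equation (\ref{grad}) with $u=w$ gives
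\[
\gamma\,\EE(w)=(\gamma\chi-1)\|w\|^2+O(P)+o(d^2).
\]
Together they imply $\|Dw\|^2\le CP$.

\subsubsection{An unstable direction}

Let $h=P^{-3/4}$. An interval of length $2h$ carries at most $C\sqrt{hP}=o(1)$ of $\|w\|^2$. Choose four points cutting the ring into arcs that each carry $\|w\|^2/4+o(1)$. Their $h$-neighborhoods are disjoint. For one of the two pairs of opposite points, these neighborhoods contribute at most $P/2$ to $\sum_iw_i^4$.

Let $\theta$ be $+1$ and $-1$ on the two arcs delimited by this pair, with linear interpolation across the two neighborhoods. Then $(\theta w)\cdot\CC w=\chi\sum_i\theta_iw_i^2+O(\sqrt P)=o(1)$. After subtracting an $o(1)$ constant from $\theta$, we have
\[
(\theta w)\cdot\CC w=0,\qquad|\theta|\le2,\qquad|D\theta|\le C/h,\qquad\sum_i\theta_i^2w_i^4\ge P/4 .
\]
Consider $Q=(\theta w)\cdot\nabla^2\LL\,(\theta w)-(\theta^2w)\cdot\nabla\LL$. The quadratic terms of (\ref{grad}) and (\ref{hess}) combine into
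\[
-\frac\gamma2\sum_{ij}\CC_{ij}w_iw_j(\theta_i-\theta_j)^2=O(h^{-2})=O(P^{3/2}).
\]
The vectors $f=w,\theta w,\theta^2w$ obey $\|Df\|\le CP^{1/2}$ and $\|f\|_6^3\le CP^{3/4}$. By the decay of $\kappa$ and H\"older's inequality, $\kappa(\theta w,\theta w,w,w)$ and $\kappa(\theta^2w,w,w,w)$ therefore both equal $\chi_4\sum_i\theta_i^2w_i^4+O(P^{5/4})$, where $\chi_4=\sum_{jlm}\kappa_{1jlm}\in[-C,0]$. Hence
\[
Q=\frac{2+\gamma'\chi_4}3\sum_i\theta_i^2w_i^4+o(P)\ge\frac P8 .
\]
By Lemma~\ref{l2}, replacing $\LL$ with $\LL_S$ changes $Q$ by $o(P)$. But stability makes the resulting quantity nonpositive. This contradiction proves (\ref{gap}).

For $S\ge N^{5/2}\log^AN$, the second alternative in (\ref{gap}) contradicts $\IPR\ge1/N$. Consider finally a trajectory of the flow. If $\|w(t)\|\to\infty$, then $\IPR(w(t))>\epsilon^4$ at large times, by (\ref{coercive}) and because $\LL_S$ increases. Otherwise the trajectory has an accumulation point, and it converges since $\LL_S$ is analytic \cite{absil}. The initial conditions attracted to critical points with a positive Hessian eigenvalue form a null set; this is the stable-manifold result of \cite{lee}, applied to the time-one map. Theorem~\ref{t2} is proved. \qed

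\subsection{Fewer data: cavity construction of an extended maximum}

We prove Theorem~\ref{t3}. We maximize $\LL_S$ under constraints that forbid peaks, and show that no constraint is active. If one were, we could remove the peak and put its squared norm into a space of slow modes elsewhere on the ring. Choosing the best direction in this space fits the noise better than the peak did.

\subsubsection{The constrained maximum}

Let $g=\lceil\log^{A_1}N\rceil$. The exponents hidden in $\lesssim$ will not depend on $A_1$. We choose $A_1$ large, then $A_0$, then $A$. In the range of the theorem, $k\le\log^{-A/3}N$ and $Nk^2\ge\log^{2A/3}N$. From here on, $o(1)$ denotes a quantity bounded by $g^C\big[k^{1/2}+(Nk^2)^{-1/2}\big]$, which is below any prescribed power of $1/\log N$. Set
\begin{equation}
n=Nk,\qquad H=\frac Nk\,\LL_S,\qquad\|w\|_I^2=n\sum_{i\in I}\big[w_i^2+k^{-2}(Dw)_i^2\big].
\end{equation}
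Note that $N/k=nk^{-2}=\sqrt{Sn}$. A {\em window} is an interval of $\ell=\lceil g^4/k\rceil$ sites. With $a^2=g^{13}$ and $R$ as in (\ref{coercive}), define
\begin{equation}
\KK=\big\{w:\ \|w\|\le R,\ \ \|w\|_I\le a\ \text{ for every window }I\big\}.
\end{equation}
The one-dimensional Sobolev inequality gives $\|w\|_\infty^2\le Ca^2/N$ on $\KK$. In particular $\|w\|_\infty^2$ and $\|w\|_4^4$ are at most $k^2$ there.

Let $w^*$ be any maximizer of $H$ on $\KK$, and $H^*=H(w^*)$. The uniform vector of norm $r_0$ lies in $\KK$ and has $\LL=\LL_0+O(1/N)$. Comparing it with $w^*$ through (\ref{plateau}) and Lemma~\ref{l2} gives $d^2\lesssim k^2+k^{3/2}d^{1/2}$ for $d=\|Dw^*\|+k$. Therefore
\begin{equation}\label{macro}
\|Dw^*\|\lesssim k,\qquad|\LL_S(w^*)-\LL_0|+|\LL(w^*)-\LL_0|\lesssim k^2,\qquad c\le\|w^*\|<R .
\end{equation}
The last bounds follow from $\LL_S(w)\le C\|w\|^2$ and (\ref{coercive}).

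It is enough to prove that, with high probability, no maximizer has $\|w^*\|_I=a$ for any window $I$. Indeed, $w^*$ is then an interior point of $\KK$, hence a local maximum, with $\IPR(w^*)\le Ca^2/N$. Moreover, the points of $\KK$ where $\LL_S$ exceeds both $\LL_0/2$ and $\max_{\partial\KK}\LL_S$ form a nonempty open set. The flow cannot leave this set, and the same bound on the $\IPR$ holds in it.

\subsubsection{The cavity}

Set $m=g^{10}$, $b=\lceil g^2/k\rceil$, $r=\lceil\log^3N\rceil$ and $\alpha=2a\log N$. A {\em cavity} is a union $U=U_0\cup U_1$ of two disjoint, nonadjacent intervals:
\begin{itemize}
\item $U_0$ consists of the sites within distance $\ell\log^2N$ of a window $I_0$;
\item $U_1$ has $r(m+1)b+4\ell$ sites.
\end{itemize}
There are at most $N^2$ cavities. They satisfy $k|U_0|\lesssim g^4$ and $k|U|\lesssim g^{12}$.

In the middle of $U_1$, place $r(m+1)$ consecutive disjoint copies of a smooth bump $f$ of width $b$, with $\|f\|=1$, $\|Df\|\le C/b$ and $\|D^2f\|\le C/b^2$. For $0\le j\le m$, let $e_j$ be $r^{-1/2}$ times the sum of the bumps whose rank is $j$ modulo $m+1$. These {\em slow modes} are orthonormal, and a window meets at most one bump of each. Any $z$ in their span thus obeys
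\begin{equation}\label{slow}
\|z\|_I\le2\sqrt{n/r}\,\|z\|\ \text{ for all windows }I,\qquad\|(\chi-\CC)z\|\le Cb^{-2}\|z\| .
\end{equation}

Fix a cavity. Let $\OO$ denote the spins outside $U$ in all the examples, and let $\Phi(w)=\E[H(w)\,|\,\OO]$. To each $w$ we attach an inner and an outer vector,
\begin{equation}
u=\sqrt n\,(w_i)_{i\in U},\qquad y=\frac1{\sqrt S}\Big(\tanh\sum_{i\notin U}w_iv_i^s\Big)_{s\le S} .
\end{equation}
The vector $y$ depends on the data only through $\OO$, and $\|y\|\le1$. For a set $T$ of weight vectors, define
\begin{equation}
\omega(T)=\E_\xi\sup_{w\in T}\xi\cdot y,\qquad W(T)=\sqrt\chi\;\E_\Xi\sup_{w\in T}u\cdot\Xi y ,
\end{equation}
where the vector $\xi$ and the matrix $\Xi$ have independent standard Gaussian entries.

On an interval $I$ of at least $1/k$ sites, the inverse of $1+k^{-2}D^TD$ has trace $O(k|I|)$. The restrictions to $I$ of the vectors $u$ with $\|w\|_I\le C\alpha$ therefore have Gaussian width $O(\alpha\sqrt{k|I|})$. Chevet's inequality then gives
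\begin{equation}\label{chevet}
W(T)\le C\alpha\,\big(\omega(T)+a\big)\qquad\text{if }\|w\|_U=O(\alpha)\text{ on }T .
\end{equation}

The conditional mean of a spin in $U$ is linear in the two spins bordering its interval. We may thus write $\E[w\cdot v\,|\,\OO]=\tilde w\cdot v$. Here $\tilde w$ is linear in $w$, vanishes on $U$, and equals $w$ elsewhere, except for corrections $O(\|w\|_\infty)$ on the bordering sites. The next two lemmas are proved in Appendix~\ref{appB}.

\begin{lemma}\label{l3}
For all $w\in2\KK$,
\[
\Phi(w)=\frac Nk\Big[\av{G\big(\tilde w\cdot v,\ w\cdot\CC w-\tilde w\cdot\CC\tilde w\big)}_S-\sum_i\log\cosh w_i\Big]+o(1).
\]
\end{lemma}

\begin{lemma}\label{l4}
Let $T\subset2\KK$ be a nonempty set determined by $\OO$, on which $\|w\|_U=O(\alpha)$. With conditional probability at least $1-e^{-c\log^2N}$,
\[
\Big|\sup_T\,(H-\Phi)-W(T)\Big|\le\omega(T)+C\alpha\log N .
\]
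\end{lemma}

Consider now the vectors $w\in\KK$ that obey the bounds on $\|Dw\|$ and $\|w\|$ in (\ref{macro}), together with $\|w\|_{U_1}\le a/100$ and $\|y\|\ge c$. Such a vector is called
\[
\text{{\em peaked} if }\ n\sum_{i\in I_0}w_i^2\ge\frac{a^2}2,\qquad\text{{\em rough} if }\ nk^{-2}\sum_{i\in I_0}(Dw)_i^2\ge\frac{a^2}2 .
\]
A {\em slice} $T$ is the set of all peaked vectors, or of all rough vectors, for which the integer part of $\Phi$ takes a given value $\Phi_T$. Slices are determined by $\OO$, and there are polynomially many. By a union bound, we may assume that Lemma~\ref{l4} holds for all cavities, all nonempty slices, and the three images of each slice used below.

Suppose that $\|w^*\|_{I_0}=a$ for some window $I_0$. By (\ref{macro}) and averaging over positions, we can complete $I_0$ into a cavity with $\|w^*\|_{U_1}^2\lesssim g^{12}$, so that $\|w^*\|_{U_1}\le a/100$. Next, $\log\cosh x\le x\tanh x$ gives
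\[
c\le\LL_S(w^*)\le C\av{\tanh^2(w^*\cdot v)}_S^{1/2}.
\]
As $\sum_{i\in U}|w_i^*|=o(1)$, it follows that $\|y\|\ge c$. Thus $w^*$ lies in a slice $T$. We have $\|w\|_U\le\alpha$ on $T$, and
\begin{equation}\label{upper}
H^*\le\Phi_T+W(T)+\omega(T)+C\alpha\log N .
\end{equation}
We shall find a point of $\KK$ that does better.

\subsubsection{The slice has small width}

We first show that
\begin{equation}\label{thin}
\omega(T)\lesssim a .
\end{equation}
Let $z=C_1\alpha\,e_0/\sqrt n$, where $C_1$ is a large constant. For $w\in T$ set $w'=(1-t)w+z$, with $t$ chosen so that $\|w'\|=\|w\|$. Since $2|w\cdot z|\le\|z\|^2$, there is such a $t$ with $0\le t\lesssim a^2/n$. Windows meeting the slow modes lie in $U_1$, so (\ref{slow}) shows that $w'\in\KK$. Call $T'$ the set of the vectors $w'$.

Let us evaluate $\Phi(w')$ with Lemma~\ref{l3}. By (\ref{slow}), and because $\CC$ decays exponentially,
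\begin{equation}\label{kin1}
\frac Nk\big[\EE(w')-\EE(w)\big]\le\frac{C\alpha^2}{(kb)^2}\lesssim g^9 .
\end{equation}
As the norm is preserved, $\sum_i\log\cosh w_i$ changes by $O(|U|a^4/N^2+t\|w\|_4^4)=o(1)\,k/N$. Also, $\tilde w'=(1-t)\tilde w$ up to $O(\rho^\ell)$. Write $\sigma^2=\tilde w\cdot\CC\tilde w$ and
\[
\psi(s)=\av{G\big((1-s)\,\tilde w\cdot v,\ w\cdot\CC w-(1-s)^2\sigma^2\big)}_S .
\]
Since $0\le\partial_VG\le\frac12$, we obtain $\Phi(w')-\Phi(w)\ge(N/k)[\psi(t)-\psi(0)]-a^2$.

The derivative $\psi'(s)$ has the form $\av{F(\tilde w\cdot v)}_S$, where $F$ belongs to a three-parameter family of test functions. Its mean under the Gaussian law of variance $\sigma^2$ vanishes, because $\psi$ would be constant under this law. We have $\|D\tilde w\|\lesssim k$ and $\|\tilde w\|_4^4\le Ck^2$. Lemmas~\ref{l1}(c) and \ref{l2} then give $|\psi'|\lesssim k^2$, whence
\begin{equation}\label{cost1}
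\Phi(w)-\Phi(w')\lesssim nt+a^2\lesssim a^2 .
\end{equation}

We turn to the fluctuations. The function $\tanh x-\tanh((1-t)x)$ is $Ct$-Lipschitz in $x$ and $C$-Lipschitz in $t$. In addition $\E\|S^{-1/2}\sum_s\xi_sv^s\|\le\sqrt N$. The Sudakov--Fernique inequality thus gives $|\omega(T')-\omega(T)|\le C\sqrt N\sup_Tt=o(1)$.

The inner vector of $w'$ is $C_1\alpha\,e_0+(1-t)u$. Applying Chevet's inequality to the second term only, we get
\[
W(T')\ge C_1\alpha\,\omega(T')-C\alpha\big(\omega(T')+a\big),
\]
with $C$ independent of $C_1$. Now $\sup_{T'}H\le H^*$. Combining Lemma~\ref{l4} for $T'$ with (\ref{chevet}), (\ref{upper}) and (\ref{cost1}) yields $(C_1-C)\,\alpha\,\omega(T)\lesssim a^2$. This proves (\ref{thin}).

\subsubsection{Moving the peak into the slow modes}

Define the cutoff
\[
\theta_i=\min\Big\{1,\ (1+N^{-50})\big(1-e^{-\mathrm{dist}(i,I_0)/\ell}\big)\Big\}.
\]
It vanishes on $I_0$, and equals $1$ beyond distance $51\,\ell\log N$ from $I_0$. It satisfies $\max(\theta_i,\theta_{i+1})+|D\theta|_i/k\le1+N^{-50}$. Hence $\|\theta w\|_I\le(1+N^{-50})\|w\|_I$ for every interval $I$.

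For $w\in T$ with inner vector $u$, set
\begin{equation}
p=\sqrt{1-\theta^2}\,u+(e_0\cdot u)\,e_0,\qquad\tau=\big(\|p\|,\ e_1\cdot u,\dots,e_m\cdot u\big),\qquad u_\perp=\theta u-\sum_{j=0}^m(e_j\cdot u)\,e_j .
\end{equation}
Given an orthogonal matrix $O$ of size $m+1$, let $w^O$ coincide with $w$ outside $U$ and have inner vector
\[
u^O=u_\perp+\sum_{j=0}^m(O\tau)_j\,e_j .
\]
This move preserves $\|w\|$ and $y$, and $\|w^O\|_U=O(\alpha)$. We write $T^O$ for the image of $T$, and $T^1$ when $O$ is the identity. The move has three properties.

{\em It is admissible.} By (\ref{slow}) and the bound on $\|\theta w\|_I$, we have $w^O\in(1+N^{-50})\KK$. As $H$ is $N^3$-Lipschitz,
\begin{equation}\label{feasible}
H(w^O)\le H^*+1 .
\end{equation}

{\em It costs little in $\Phi$.} Write $\theta_iw_i-\theta_jw_j=\theta_i(w_i-w_j)+w_j(\theta_i-\theta_j)$ in the definition of $\EE$. Using $|D\theta|\le2/\ell$ and the Cauchy--Schwarz inequality on $U_0$, we find
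\[
\frac Nk\big[\EE(\theta w)-\EE(w)\big]\le-c\,nk^{-2}\sum_{i\in I_0}(Dw)_i^2+\frac{C\alpha^2}{k\ell} .
\]
Changing the slow modes adds at most $C\alpha^2/(kb)^2$, as in (\ref{kin1}). The changes of $\tilde w$ and of $\sum_i\log\cosh w_i$ affect $\Phi$ by $o(1)$. The average over the examples of $\partial_VG(\tilde w\cdot v,V)$ lies in $[c,\frac12]$ for bounded $V$, since $\av{(\tilde w\cdot v)^2}_S\le C$. Lemma~\ref{l3} therefore gives
\begin{equation}\label{cost2}
\Phi(w^O)\ge\Phi(w)+c\,nk^{-2}\sum_{i\in I_0}(Dw)_i^2-Cg^9\log^2N .
\end{equation}

{\em It costs little in $W$.} Take two elements of $T$, and mark the second with hats. The scalar products $u\cdot\hat u$ and $u^1\cdot\hat u^1$ differ only in that $p\cdot\hat p$ is replaced with $\|p\|\|\hat p\|$. Hence
\[
\|u\otimes y-\hat u\otimes\hat y\|^2-\|u^1\otimes y-\hat u^1\otimes\hat y\|^2=2\big(\|p\|\|\hat p\|-p\cdot\hat p\big)\,y\cdot\hat y\le\|p-\hat p\|^2 .
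\]
By Sudakov--Fernique, $W(T)-W(T^1)$ is at most $\sqrt\chi$ times the Gaussian width of the set of vectors $p$. Multiplication by $\sqrt{1-\theta^2}$ is a contraction supported in $U_0$, so that
\begin{equation}\label{cost3}
W(T)-W(T^1)\le C\alpha\sqrt{k|U_0|}\lesssim g^{17/2}.
\end{equation}

If $T$ is a slice of rough vectors, we are done. Lemma~\ref{l4} for $T^1$, with (\ref{upper}), (\ref{thin}), (\ref{cost2}) and (\ref{cost3}), gives $\sup_{T^1}H\ge H^*+ca^2$. This contradicts (\ref{feasible}).

\subsubsection{Gain from the choice of a direction}

Suppose now that $T$ is a slice of peaked vectors. Then $\tau_0\ge a/2$, while the other components of $\tau$ have total norm at most $a/100$. Choose $M\ge e^{cm}$ orthogonal matrices $O_1,\dots,O_M$ whose first columns have mutual scalar products at most $\frac12$ in absolute value. For $\nu\ne\nu'$ and any two elements of $T$, the cosine of the angle between $O_\nu\tau$ and $O_{\nu'}\hat\tau$ is at most $0.6$ in absolute value. Since $\|y\|\ge c$,
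\begin{equation}\label{sep}
\|u^{O_\nu}\otimes y-\hat u^{O_{\nu'}}\otimes\hat y\|\ge ca .
\end{equation}

Let $T^\cup=\bigcup_\nu T^{O_\nu}$. To bound $W(T^\cup)$ from below we refresh a small part of the noise, a device borrowed from the study of multiple peaks of Gaussian fields \cite{chatterjee,ding}. Write $\Xi=\sqrt{1-s}\,\Xi_1+\sqrt s\,\Xi_2$, with independent $\Xi_1,\Xi_2$.

By rotational invariance, $W(T^{O_\nu})=W(T^1)$ for all $\nu$. By Gaussian concentration and Markov's inequality, the following holds with probability $1-e^{-c\log^2N}$ over $\Xi_1$: at least half of the sets $T^{O_\nu}$ contain a point where
\[
\sqrt\chi\,u\cdot\Xi_1y\ge W(T^1)-C\alpha\log N .
\]
Pick one such point in each of these sets. By (\ref{sep}) and Sudakov's inequality, the expected maximum of $u\cdot\Xi_2y$ over the chosen points is at least $ca\sqrt m$. On the exceptional event we pick one fixed point instead, at a negligible cost. Thus, for all $s\in[0,1]$,
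\[
W(T^\cup)\ge(1-s)\,W(T^1)+ca\sqrt{sm}-C\alpha\log N .
\]
By (\ref{chevet}) and (\ref{thin}), $W(T^1)\le Ka^2$ for some $K$ with $1\le K\lesssim1$. Choosing $\sqrt s=c\sqrt m/(2Ka)$ gives
\begin{equation}\label{gain}
W(T^\cup)\ge W(T^1)+\frac{c\,g^{10}}K-C\alpha\log N .
\end{equation}

Apply Lemma~\ref{l4} to $T^\cup$, for which $\omega(T^\cup)=\omega(T)$. Together with (\ref{upper}), (\ref{thin}) and (\ref{feasible})--(\ref{gain}), it yields $g^{10}\lesssim g^9$. This is false when $A_1$ is large enough. No window constraint is therefore active at $w^*$, and Theorem~\ref{t3} is proved. \qed

\section{Conclusion}

For an RBM with one hidden unit trained on the Ising ring, the amount of data needed for a place cell depends on what is asked. Up to logarithms, $N$ examples make localized weights the most likely ones, while $N^{5/2}$ examples are necessary and sufficient to remove all the extended local maxima. In between, localized optima coexist with smooth extended traps that the sampling noise holds in place. A comparison of covariance eigenvalues cannot reveal this regime, since its end is set by the quartic term of the likelihood.

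Several questions are left open. We have shown that the traps attract an open set of initial conditions, but not that small random weights belong to this set. Our notion of localization guarantees a peak of finite height; it does not give the profile of the peak or its uniqueness. We have not tried to remove the logarithmic factors, and the case where $S/N$ stays bounded is not covered. Finally, it would be interesting to treat several hidden units, and the XY data of \cite{harsh}. There the angular symmetry was seen to break well before the spatial one, and our results suggest that the two transitions may scale with different powers of $N$.

\appendix

\section{Estimates on the data}\label{appA}

\begin{proof}[Proof of Lemma~\ref{l1}]
(a) For $z\ge0$, Newman's inequality \cite{newman} states that $\av{e^{z\cdot v}}\le e^{z\cdot\CC z/2}$. All spin correlations are nonnegative, so replacing each $z_i$ with $|z_i|$ can only increase the left side. The other two claims hold because the eigenvalue of $\chi-\CC$ at wave number $q\in[-\pi,\pi]$ lies between $cq^2$ and $Cq^2$.

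(b) Let $t_i=\tanh z_i$. The high-temperature expansion shows that $(1+\rho^N)\av{e^{z\cdot v}}/\prod_i\cosh z_i$ is the partition function of a gas of disjoint arcs. An arc of $l$ bonds with endpoints $i\neq j$ has activity $t_it_j\rho^{l}$, and the whole ring has activity $\rho^N$.

For $\delta$ and $\eta$ small enough, and $N$ large, the sum of $|\text{activity}|\,e^{2\eta\times\text{size}}$ over the arcs through any site is at most $\eta$. By the Koteck\'y--Preiss theorem \cite{kp}, the cluster expansion of the logarithm converges, and the clusters through a given site are absolutely summable with an exponential weight in their size.

In a cluster of degree at least $6$ in $t$, bound six of the factors by the largest $|t_i|$ of the cluster. These clusters then sum to $O(\|t\|_6^6)$. Expanding the other clusters in powers of $z$ gives the stated formula and the decay of $\kappa$. The sign of $\kappa$ is Lebowitz's inequality \cite{lebowitz}.

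(c) We have $|\av{\cos(q\,z\cdot v)}-e^{-q^2z\cdot\CC z/2}|\le Cq^4\|z\|_4^4$. This follows from (b) if $q\|z\|_4\le\delta$, and is trivial otherwise. Now write $F(x)=F(0)+\int_0^\infty(1-\cos qx)\,q^{-2}f(q)\,dq$, where $f$ is the cosine transform of $F''$ and decays rapidly.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
The first claim is the usual bound on the sample covariance of sub-Gaussian vectors \cite{vershynin}. For the second, it suffices to treat dyadic values of $d\le C$ and a polynomially fine net of functions $F$, with $F(0)=0$.

Let $\Pi_j$ project on the wave numbers $|q|\le2^jd$. Its rank $N_j$ is at most $\min(N,C2^jNd)$, and it is the identity for some $j=O(\log N)$. We have $\|u-\Pi_ju\|+\|z-\Pi_jz\|\le C2^{-j}$. Write $f=f(u,z)$ as the sum of $f(\Pi_0u,\Pi_0z)$ and the increments $f(\Pi_ju,\Pi_jz)-f(\Pi_{j-1}u,\Pi_{j-1}z)$.

By Lemma~\ref{l1}(a), the $j$th term has standard deviation $O(2^{-j})$ and a uniformly exponential tail. Splitting at the level $C\log N$, its $p$th absolute moment is at most $C\,p!\,4^{-j}(C\log N)^{p-2}$. By Bernstein's inequality, its sampling error is at most
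\[
C\big(2^{-j}\sqrt{x/S}+x\log N/S\big)
\]
with probability $1-2e^{-x}$. Take $x=N_j\log^2N$, and a union bound over an $N^{-20}$-net of the pairs $(\Pi_ju,\Pi_jz)$. Summing over $j$ gives an error $\lesssim\sqrt{Nd/S}+N/S+N^{-10}\lesssim k^{3/2}d^{1/2}$.
\end{proof}

\section{Estimates on the cavity}\label{appB}

Given $\OO$, the spins in $U_0$ and $U_1$ form Ising chains with fixed boundary spins. These chains are independent of one another and across examples. At distance more than $l$ from its ends, the law of such a chain is within $O(\rho^l)$, in total variation, of the stationary chain on $\mathbb Z$.

\begin{proof}[Proof of Lemma~\ref{l3}]
Given $\OO$, the variable $X=(w-\tilde w)\cdot v$ is centered. The conditional covariances of the spins depend on the boundary spins only through terms exponentially small in the lengths of the intervals. Up to such terms, the variance of $X$ thus equals its average, $V=w\cdot\CC w-\tilde w\cdot\CC\tilde w\le g^C/n$.

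By exponential mixing, the cumulant of $X$ of any fixed order $p\ge4$ is $O(|U|\,\|w\|_\infty^p)$. The third cumulant is $O(\|w\|_\infty^3)$, because three-spin cumulants vanish in the stationary chain and so also decay with the distance to the boundary.

Expand $\log\cosh(\tilde w\cdot v+X)$ in powers of $X$, with a remainder of order $12$, and do the same with $\sqrt VZ$ in place of $X$. The two conditional means differ by
\[
O\big(|U|\,\|w\|_\infty^4+\|w\|_\infty^3+V^6\big).
\]
Recall that $\|w\|_\infty^2\le Ca^2/N$, $|U|\le g^C/k$ and $n\ge\sqrt N$. After multiplication by $N/k$, the error is at most $g^C(Nk^2)^{-1/2}=o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l4}]
We work conditionally on $\OO$, and take $L^p$ norms with $p=\log^2N$. For a vector $B$ on $U$, let $[B]$ be the largest modulus of its sum over a subinterval of $U_0$ or $U_1$. Summation by parts gives
\begin{equation}\label{parts}
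|u\cdot B|\le g^C\sqrt k\,[B]\qquad\text{whenever }\|w\|_U=O(\alpha).
\end{equation}

We use the strong approximation theorem of Merlev\`ede and Rio \cite{merlevede}. For the stationary two-state chain, it provides independent standard Gaussian variables $\zeta_i$ such that
\[
\mathbb P\Big(\max_{j\le l}\Big|\sum_{i\le j}(v_i-e^{\beta}\zeta_i)\Big|\ge C\log l+x\Big)\le Ce^{-cx}.
\]
Couple each conditioned chain to a stationary one at distance more than $\log^4N$ from its ends, and apply this theorem. We obtain standard Gaussian vectors $\zeta^s$ on $U$ such that
\[
\eta^s=v^s-\E[v^s|\OO]-\sqrt\chi\,\zeta^s
\]
is centered, with $\max_s[\eta^s]\lesssim1$ in $L^p$. The pairs $(v^s,\zeta^s)$ are independent across $s$. It also follows that $\max_s[v^s]\lesssim\sqrt{|U|}$ in $L^p$.

Let $\varrho(t,x)=\log(\cosh x+t\sinh x)-tx$, and let $\Xi$ have columns $\zeta^s$. The addition formula for $\cosh$ gives
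\begin{equation}\label{split}
H-\Phi=\sqrt\chi\,u\cdot\Xi y+\sum_sy_s\,u\cdot\eta^s+\sum_s(\varrho_s-\E\varrho_s),\qquad\varrho_s=\sqrt{\frac nS}\;\varrho\Big(\sqrt S\,y_s,\frac{u\cdot v^s}{\sqrt n}\Big).
\end{equation}
By Gaussian concentration, the supremum of the first term over $T$ is within $C\alpha\log N$ of $W(T)$, with the required probability.

It remains to bound the two sums. We always have $|u\cdot v^s|/\sqrt n\le\delta_1$, where $\delta_1=C\alpha\sqrt{|U|/n}=o(1)$. For $|t|\le1$ and small $x$, we have $\varrho=O(x^2)$, $\partial_t\varrho=O(x^2)$ and $\partial_x\varrho=O(x)$. Put $B^s=\eta^s$ for the first sum and $B^s=C\delta_1v^s$ for the second, and let $\Delta=g^C\sqrt k\max_s[B^s]$. In both cases $\Delta=o(1)$ in $L^p$. By (\ref{parts}), the $s$th term before centering is at most $S^{-1/2}\Delta$ in modulus. Between two elements of $T$ it changes by at most
\[
\Delta\,|y_s-\hat y_s|+S^{-1/2}\,|(u-\hat u)\cdot B^s| .
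\]

Symmetrize each sum with Gaussian multipliers $\xi_s$, and condition on all the other variables. By Sudakov--Fernique and (\ref{parts}), the resulting Gaussian process has expected supremum at most $C\Delta\,(\omega(T)+\sqrt{\log N})$. Its variance is at most $\Delta^2$ at every point. The supremum of the modulus of each sum in (\ref{split}) therefore has $L^p$ norm $o(1)\,(\omega(T)+\log N)$. By Markov's inequality, the two sums together are at most $\omega(T)+1$ on $T$, with probability at least $1-2e^{-p}$.
\end{proof}

\end{document}
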